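# Near-Optimal Training of Modular Neural Networks with Any Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular neural network divides N training samples among M agents, each of which fits a linear model. Szymanski, Lemmon and Bett gave an interior-point method that approaches a locally optimal network at a cost of order (MN)^{3.5}, up to a logarithm, in fixed input dimension. This paper presents a localized training (LT) algorithm with a global guarantee for the same objective. Fix the input dimension, a slope bound S and a tolerance ε. For arbitrary data and any M, the algorithm uses N(log N)^{O(1)} operations, and its error is at most 1+ε times that of the best network with slopes at most S. If the inputs have a bias coordinate and the target is S-Lipschitz, the algorithm comes within 1+ε of the unrestricted global minimum in polynomial time. Both results follow from a reduction of the training problem to independent problems with a bounded number of agents. For separated inputs, a further polynomial-time step makes the network an exact local minimum as well.

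**Keywords:** modular neural networks, clusterwise regression, global optimization, approximation schemes

## 1 Introduction

A mixture of experts, or modular network [12], approximates a nonlinear mapping by letting different agents answer in different parts of the input space. In the networks studied by Szymanski, Lemmon and Bett [17], each agent has a location and a linear model. A sample is charged its squared distance from its agent's location plus that agent's squared prediction error. Training must choose the agents and divide the samples among them.

The main result of [17], Theorems 10–12 there, concerns a hybrid interior point (HIP) algorithm. Let R be the input dimension and n = MN. Under conditioning and scaling hypotheses, the stated cost of reaching an ε-neighborhood of a local optimum is

$$O\big((n^{3.5}+n^{1.5}R^2+\sqrt n\,MR^3)\log(\sqrt n/\epsilon)\big).$$

A local optimum, however, can be worse than the global optimum by an arbitrary factor.

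Later work gives global guarantees of two kinds. The first kind allows linear models but is exponential in their number. Lauer [13] solves switching regression exactly by enumerating $O(N^{2RM(M-1)})$ classifications, and the approximation schemes for projective clustering in [8] and [18] take the number of subspaces to be fixed. The second kind allows any M but concerns k-means, which is the training problem with all outputs equal to zero. In fixed dimension, k-means has polynomial-time approximation schemes [7] [9] and near-linear ones [5] [6]. Their analyses use the fact that two nearby centers serve a distant sample almost equally well. This is false for two nearby agents with different slopes. I know of no earlier approximation scheme for the objective of [17] with M part of the input.

The principal contribution of this paper is such a scheme. For fixed R, slope bound and tolerance, it replaces the local guarantee by a global one, and it replaces the cost $(MN)^{3.5}$ by $N(\log N)^{O(1)}$. The second contribution removes the slope bound for Lipschitz targets. There the competing agents may be arbitrarily steep.

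Several ingredients are borrowed. Random partitions adapted to a local length scale come from [9]. The idea of forcing a small part of a rough solution into a near-optimal one comes from [7] and [5]. Exponential grids come from [10]. The final descent adapts the single-point analysis of [11], and the need to treat ties in such a descent is pointed out in [14]. The new ingredient is a *kit*: a bounded set of neighboring agents whose slopes are chosen so that, seen from a distance, they can stand in for any agent near them. Kits make it possible to cut the problem into pieces of bounded size.

Section 2 states the training problem, and section 3 describes the algorithm. Section 4 states the results, whose proofs are in appendix A. Section 5 gives examples showing why the restrictions are needed. Section 6 closes with a discussion.

## 2 Modular Neural Networks

The training set consists of pairs $(z_j,y_j)\in\mathbb R^R\times\mathbb R$, $j=1,\dots,N$. An *agent* $\theta=(\phi,\omega)$ has a slope $\phi\in\mathbb R^R$ and a location $\omega\in\mathbb R^R$. Its root error on sample j is

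$$e_j(\theta)=\big(\|z_j-\omega\|^2+(y_j-\phi^Tz_j)^2\big)^{1/2}.$$

Let $1\le M\le N$. The training problem of [17] is the following.

**Problem 1**

$$\begin{aligned}\text{minimize:}\quad&\tfrac1N\textstyle\sum_{j=1}^N\sum_{m=1}^M Q(m|j)\,e_j(\theta_m)^2\\ \text{with respect to:}\quad&Q,\ \theta_1,\dots,\theta_M\\ \text{subject to:}\quad&Q(m|j)\ge0,\quad \textstyle\sum_mQ(m|j)=1.\end{aligned}$$

We drop the factor 1/N. A *network* $\mathcal N$ is a list of at most M agents. Minimizing over Q gives its *error*

$$E(\mathcal N)=\sum_j\min_{\theta\in\mathcal N}e_j(\theta)^2.$$

Fix $S\ge1$. Two settings are treated together. In each, a sample has a *site* $p_j\in\mathbb R^d$ and an agent has a *center* $c(\theta)\in\mathbb R^d$. Certain agents are called *eligible*, and $\mathcal X$ is the set of their centers. OPT denotes the least error of a network of eligible agents.

**Setting I (arbitrary data).** An agent is eligible if $\|\phi\|\le S$. Put $d=R+1$ and

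$$p_j=(z_j,y_j),\qquad c(\theta)=(\omega,\phi^T\omega),\qquad \mathcal X=\{(\omega,v):|v|\le S\|\omega\|\}.$$

The hypotheses of [17, Theorem 7] bound every slope fitted by the HIP algorithm by the constant $\mu_{max}\zeta Y_{max}$ of that theorem. For S at least this large, the limit of the HIP algorithm is one of the competing networks.

**Setting II (Lipschitz target).** The inputs have a bias coordinate, $z_j=(p_j,1)$ with $d=R-1$, and $|y_i-y_j|\le S\|p_i-p_j\|$ for all i and j. An agent is eligible if $\omega=(c,1)$ for some c, which is its center. Its slope is unrestricted, so OPT is the global minimum of Problem 1. Here $\mathcal X=\mathbb R^d$. We extend the target to the S-Lipschitz function $y(x)=\min_j(y_j+S\|x-p_j\|)$.

Distances between sites and centers are measured in the maximum norm, written $|\cdot|$, and $B(x,r)$ is the closed ball in that norm. In error estimates, the constants in $O(\cdot)$ depend only on R and S, and ε is assumed small in terms of R and S. A quantity is *bounded* if it is at most a function of R, S and ε. Costs count real arithmetic operations, comparisons, square roots, floors and random draws.

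In both settings, every eligible agent satisfies

$$|p_j-c(\theta)|=O(e_j(\theta)).\tag{1}$$

In Setting I we have

$$e_j(\theta)=\|H_\phi(p_j-c(\theta))\|,\qquad H_\phi(x,v)=(x,\,v-\phi^Tx),\tag{2}$$

and $H_\phi$ and its inverse have norm at most $1+\|\phi\|$. So in that setting (1) holds for every agent of slope O(1), and any two such agents satisfy

$$e_j(\theta')\le e_j(\theta)+O\big(\|\phi'-\phi\|\,|p_j-c(\theta)|+|c(\theta')-c(\theta)|\big).\tag{3}$$

## 3 Localized Training (LT) Algorithm

The algorithm first fixes a small part of the network and cuts the space into pieces. It then trains a few agents in each piece and decides how many agents each piece receives. Subsection 3.1 describes the decomposition, subsection 3.2 the minimizers used in a piece, and subsection 3.3 their combination.

### 3.1 Anchors, Kits and Pieces

**Standard agents.** Let $\psi_1,\dots,\psi_T$ be an ε-net of the Euclidean ball of radius S, taken in $\mathbb R^R$ in Setting I and in $\mathbb R^d$ in Setting II. Put $\psi_0=0$. For $a\in\mathcal X$ and $0\le t\le T$, define an agent $\theta_t(a)$ with center a as follows.

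- In Setting I, with $a=(\omega,v)$, its location is ω. Its slope is the orthogonal projection of $\psi_t$ onto $\{\phi:\phi^T\omega=v\}$. This slope has norm at most 2S.
- In Setting II, it predicts $y(a)+\psi_t^T(x-a)$ at the input $(x,1)$.

The agent $\theta_0(a)$ is eligible, and for all j and t,

$$e_j(\theta_t(a))=O(|p_j-a|).\tag{4}$$

A *kit* is a list $\theta_1(a_1),\dots,\theta_T(a_T)$. It is *within ρ of x* if all the points $a_t$ lie in $B(x,\rho)$.

**Anchors.** We use the following consequence of [5]. In fixed dimension, for any number of centers, a constant-factor approximation to k-means can be found with constant probability in $N(\log N)^{O(1)}$ operations.

Apply it to the sites, with M centers. In Setting I, clip the last coordinate of each center $(\omega,v)$ to $[-S\|\omega\|,S\|\omega\|]$. In Setting II, move each center to a nearest site. The resulting list A of M points of $\mathcal X$ is the list of *anchors*. Let $a(j)$ be a nearest anchor to $p_j$, and put

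$$\alpha_j=|p_j-a(j)|,\qquad \Gamma=\sum_j\alpha_j^2,\qquad b_j=\alpha_j+\sqrt{\Gamma/N}.$$

Then $\sum_jb_j^2\le4\Gamma$. If $\Gamma=0$, the agents $\theta_0(a)$, $a\in A$, have zero error and the algorithm stops. Otherwise put

$$r_0=\epsilon^2\sqrt{\Gamma/N},\qquad r_1=2\sqrt\Gamma,\qquad K=\lceil T/\epsilon\rceil.$$

**Local scale.** The algorithm tries each power of two $h\in[1,2M]$. An anchor a is *heavy* if

$$\sum_{j:\,a(j)=a}\alpha_j^2\ge K\Gamma/h,$$

and *light* otherwise. Heavy anchors have weight K and light anchors have weight 1. Let $D_0(x)$ be the least r for which $B(x,r)$ has weight at least K, or ∞ if there is none. The *local scale* is the 1-Lipschitz function

$$D(x)=\min\{D_0(x),r_1\}.$$

**Pieces.** Let $\tau=\lceil3\log_2(1/\epsilon)\rceil$. Let W be the least positive integer with

$$2(\tau+2)/W+2d\,2^{\tau+2-W}\le\epsilon.\tag{5}$$

Draw ξ uniformly from $\{0,\dots,W-1\}$. Each number $\ell=2^{\xi+iW}$, $i\in\mathbb Z$, with $2^{-W}r_0<\ell\le r_1$ defines a *band*

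$$\{x:\ D(x)>r_0,\ \ \ell\le D(x)<2^W\ell\}.$$

Cut this band by a uniformly shifted grid of cubes of side $4^W\ell$. The parts are the *pieces* of scale ℓ. Points with $D(x)\le r_0$ lie in no piece.

For a piece P of scale ℓ, let $A_P$ consist of the anchors within ℓ/2 of its cube that have $D(a)\ge\ell/2$. A point $x\in P$ is *s-safe* if

$$2^s\ell\le D(x)<2^{W-s}\ell$$

and its distance from the boundary of the cube exceeds $2^sD(x)$. Otherwise x is *s-exposed*.

**Fixed agents.** Go through the anchors a with finite $D_0(a)$ in increasing order of $D_0(a)$. If $B(a,D_0(a))$ contains no anchor that already belongs to a group, form a new *group* from this ball. The group consists of one heavy anchor or of K light anchors. The set U of *fixed agents* is then built in three steps.

1. At a heavy anchor that forms a group, place a whole kit.
2. In each light group, choose distinct anchors $a_1,\dots,a_T$ uniformly at random and place the kit $\theta_1(a_1),\dots,\theta_T(a_T)$.
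3. At each $(\tau+2)$-exposed anchor a that has no agent yet, place $\theta_0(a)$.

### 3.2 Component Minimizers

Every sample may use the fixed agents and a set V of at most T *shared agents*. In Setting II, V is empty. Let $\kappa_j$ be the root error of the agent of $U\cup V$ chosen for sample j, or ∞ if that set is empty. For each piece P that contains a site, and each k up to the bounded number $k_0$ of Theorem 3, the component problem is

$$\min_{\theta_1,\dots,\theta_k}\ \sum_{j:\,p_j\in P}\min\{\kappa_j,e_j(\theta_1),\dots,e_j(\theta_k)\}^2.\tag{6}$$

**Exact minimizer (Setting II).** Problem (6) has a bounded number of variables. It is solved exactly by enumerating the assignments that the agents can induce and fitting each one by least squares.

**Grid minimizer (Setting I).** For a piece P of scale ℓ, take the points of

- a grid of mesh εℓ in its cube, and
- a grid of mesh εr in $B(a,r)$, for each $a\in A_P$ and each $r=2^i\sqrt{\Gamma/N}\le4\sqrt\Gamma$ with $i\ge0$.

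Fix an ε-net of the slopes of norm at most 2S. A grid point $(\omega',v')$ and a net slope ψ give two *candidates* with location $\omega'$. One has slope ψ. The other, defined when $\omega'\ne0$, has as its slope the projection of ψ onto $\{\phi:\phi^T\omega'=v'\}$. Call the resulting list $\mathcal C_P$. The grid minimizer solves (6) over $\mathcal C_P$ by exhaustive search.

The shared agents are drawn from a list $\mathcal C_0$. It contains the candidates given by the point $(\omega',v')=0$. It also contains the lists $\mathcal C_P$ of all grid cubes that lie within $2^W\ell/\epsilon^2$ of the origin, where ℓ is the scale of the cube.

### 3.3 Combining Component Minimizers

Each piece yields a table of pairs (number of agents, error). Add $\epsilon\Gamma/N$ to each error, and merge the tables along a balanced binary tree by adding pairs. After each merge, round errors up to powers of $1+\epsilon/\log_2(2N)$ and discard those above $\Gamma/\epsilon$. For each remaining error value, keep one entry with the fewest agents.

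**Algorithm 3.1 (LT algorithm)**

```
Compute the anchors.
for each power of two h ≤ 2M
    Build the pieces and the fixed agents U.
    for each V ⊆ C_0 with |V| ≤ T      (Setting II: V empty)
        Solve (6) for each piece containing a site and each k ≤ k_0.
        Merge the tables.
        Take the best entry, if any, with at most M − |U| − |V| agents.
        Serve the samples that lie in no piece from U ∪ V.
    end
end
return the best network and assignment found.
```

The following optional step turns any network into an exact local minimum.

**Algorithm 3.2 (Transfer algorithm)**

```
Fit each nonempty agent to its samples by least squares.
while some sample j, owned by agent a, has ∇(e_j²)(θ_a) ≠ 0
        and e_j(θ_b) ≤ e_j(θ_a) for some b ≠ a
    Transfer j to b, and refit a and b.
end
```

## 4 Theoretical results

The results concern proximity, approximation and computational cost, in that order.

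### 4.1 Proximity

The first lemma says that a kit can stand in for a nearby agent. In Setting I there is an exception near the origin, where the center of a linear model restricts its slope sharply. The shared agents are there to cover this exception.

**Lemma 1 (Appendix A)** *Let $f=(\phi,\omega)$ be eligible, and let a kit be within ρ of $c(f)$. In Setting I, assume also that $|\omega|>\rho/\epsilon$. Then for every sample j, the kit contains an agent θ with*

$$e_j(\theta)\le e_j(f)+O\big(\epsilon|p_j-c(f)|+\rho\big).$$

The second lemma says that fixed agents are rare, yet are present wherever they will be needed.

**Lemma 2 (Appendix A)**

*(a) If $D(x)<r_1$, then U contains a kit within $7D(x)$ of x.*

*(b) A given site is τ-exposed with probability at most ε. A given light anchor carries at most one fixed agent, and carries one with probability at most 2ε.*

*(c) If $p_j$ is τ-exposed, then $e_j(\theta)=O(b_j)$ for some $\theta\in U$.*

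*(d) There is a bounded number K′ such that every $A_P$ has at most K′ anchors, all of them light. Every anchor within ℓ/2 of a point of a piece P of scale ℓ belongs to $A_P$.*

### 4.2 Approximation

The next theorem is the central step. It says that some near-optimal network splits into independent parts of bounded size.

**Theorem 3 (Appendix A)** *Suppose that the k-means computation succeeds. Then $\Gamma=\Theta(\mathrm{OPT})$. There are a bounded number $k_0$ and a choice of h for which the following holds with probability at least 7/10. There exist a set V of at most T eligible agents, and a set $\mathcal G_P$ of at most $k_0$ agents for each piece P, such that:*

*(a) $|U|+|V|+\sum_P|\mathcal G_P|\le M$.*

*(b) If sample j may use only U, V and the set $\mathcal G_P$ of the piece containing $p_j$, the total error is at most $(1+O(\epsilon))\,\mathrm{OPT}$.*

*(c) In Setting II, V is empty. In Setting I, every agent $(\phi,\omega)$ of V, with center c, has $|\omega|\le7D(c)/\epsilon$. In that setting every agent of $\mathcal G_P$ has slope at most 2S and center in $P\cup A_P$.*

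**Lemma 4 (Appendix A)** *In Setting I, parts (a) and (b) of Theorem 3 can be met with $V\subseteq\mathcal C_0$ and $\mathcal G_P\subseteq\mathcal C_P$.*

### 4.3 Computational properties

The main result follows.

**Theorem 5 (Appendix A)** *Fix R, S and $\epsilon>0$. There is a constant $C=C(R,S,\epsilon)$ such that, for all $N\ge2$ and $1\le M\le N$, the best of $O(\log N)$ runs of Algorithm 3.1, with suitably scaled tolerance, has the following properties with probability at least $1-1/N$.*

*(I) For every training set, its error is at most $1+\epsilon$ times the error of every network of M agents with slopes at most S. The total cost is at most $CN(\log_2N)^C$.*

*(II) For every training set with a bias coordinate and an S-Lipschitz target, its error is at most $1+\epsilon$ times the global minimum of Problem 1. The total cost is at most $N^C$.*

The next theorem does not require R to be fixed, and it needs no slope bound or rank condition.

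**Theorem 6 (Appendix A)** *Suppose that $\|z_i-z_j\|\ge\delta>0$ for all $i\ne j$. Started from an assignment with error $E_0$, Algorithm 3.2 never increases the error. It stops at an exact local minimum of Problem 1 after at most $M(1+9NE_0/\delta^2)$ transfers. Each transfer costs $O(NM+NR^2+R^3)$ operations, with an absolute implied constant.*

If $\|z_j\|\le\zeta$ and $|y_j|\le Y$, then the error after the first fit is at most $N(\zeta^2+Y^2)$. The two theorems therefore give the following corollary.

**Corollary 7** *The network in either part of Theorem 5 can also be made an exact local minimum of Problem 1, at an additional cost polynomial in N and $(\zeta+Y)/\delta$.*

## 5 Examples

### 5.1 Local minima and two-stage training

Take M = 2, the four inputs $(\pm H,\pm1)$, and zero outputs. The network with locations $(0,\pm1)$ and zero slopes is a strict local minimum with error $4H^2$. The locations $(\pm H,0)$ give error 4. So local optimality gives no approximation guarantee.

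Clustering the inputs optimally and then fitting the models is not enough either. Take M = 2 and $z_j=(j,1)$ for $j=0,\dots,5$, with outputs alternating between 0 and S. The optimal 2-means clusters are $\{0,1,2\}$ and $\{3,4,5\}$, and they lead to error $4+4S^2/3$. Grouping the samples by parity gives error 16.

### 5.2 The fixed parameters

Unless P = NP, none of the restrictions on R, ε and S can simply be dropped from a polynomial-time guarantee. (For randomized algorithms, the corresponding assumption is NP ⊄ BPP.)

With zero outputs, Problem 1 is k-means, and a bias coordinate changes nothing. If R is unrestricted, k-means is NP-hard to approximate within some constant factor greater than 1 [2]. Exact minimization is NP-hard in the plane [15], and it is W[1]-hard in the number of centers in dimension three [3].

Without a slope bound or a Lipschitz bound, no constant factor is attainable even for R = 2. Deciding whether M lines cover given integer points $(u_j,v_j)$ is NP-hard [16]. After a shear, the $u_j$ are distinct. Let $H\ge1$ bound their absolute values, and put $z_j=(\lambda u_j,1)$ and $y_j=v_j$.

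If a cover exists, its lines can be taken non-vertical, and the least error is at most $N\lambda^2H^2$. If no cover exists, some agent owns three non-collinear points. Their residuals $\varrho_1,\varrho_2,\varrho_3$ satisfy

$$|\varrho_1(u_2-u_3)+\varrho_2(u_3-u_1)+\varrho_3(u_1-u_2)|\ge1,$$

so the error is at least $1/(12H^2)$. A small λ makes the gap as large as desired.

## 6 Discussion

This paper has shown that, in fixed dimension, a large number of agents is no obstacle to near-optimal training of a modular network. The location term of the objective, introduced in [17] as a regularizer, is what makes this possible. It supplies inequality (1). Section 5.2 shows that the problem becomes inapproximable when that term is negligible.

The comparison with [17] has limits. The tolerance here measures relative error, whereas there it measures distance in parameter space. The constant C grows quickly with R, S and 1/ε, whereas the cost stated in [17] is polynomial in R and logarithmic in 1/ε. No practical advantage is claimed.

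Three questions remain open. Can part (II) of Theorem 5 be achieved in near-linear time? Does it hold without a bias coordinate? Can the separation hypothesis be removed from Corollary 7?

## A Appendix

### A.1 Proximity proofs

**Proof of Lemma 1:** Write $c=c(f)$.

In Setting I, choose t with $\|\psi_t-\phi\|\le\epsilon$, and write $a_t=(\omega',v')$. Since $|a_t-c|\le\rho$, we have $|\phi^T\omega'-v'|=O(\rho)$ and $\|\omega'\|\ge|\omega|/2>\rho/(2\epsilon)$. So φ lies within O(ε) of the hyperplane $\{\phi':\phi'^T\omega'=v'\}$. Projection onto this hyperplane does not increase distances, so the slope of $\theta_t(a_t)$ is within O(ε) of φ. Now apply (3).

In Setting II, the Lipschitz condition gives a vector ψ with $\|\psi\|\le S$ and $y_j=y(c)+\psi^T(p_j-c)$. Choose t with $\|\psi_t-\psi\|\le\epsilon$. The residual of $\theta_t(a_t)$ on sample j is

$$y(c)-y(a_t)+(\psi-\psi_t)^T(p_j-c)+\psi_t^T(a_t-c),$$

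which has size $O(\epsilon|p_j-c|+\rho)$. Also $\|p_j-a_t\|\le\|p_j-c\|+O(\rho)\le e_j(f)+O(\rho)$. The root error is at most the sum of these two quantities. □

**Proof of Lemma 2:** (a) Since $D(x)=D_0(x)$, some anchor a lies within $D(x)$ of x, and $D_0(a)\le2D(x)$. Once a has been processed, $B(a,D_0(a))$ contains a member of some group. That group was formed in a ball of radius at most $D_0(a)$. So the whole group lies within $3D_0(a)$ of a, and hence within $7D(x)$ of x. Each group carries a kit.

(b) Fix x with $D(x)>r_0$. The first condition for s-safety fails for at most 2s values of ξ. Given ξ, the second fails with probability at most

$$2d\,\frac{2^sD(x)}{4^W\ell}\le2d\,2^{s-W}.$$

By (5), x is s-exposed with probability at most ε for each $s\le\tau+2$. The groups are disjoint, so a light anchor receives at most one kit agent, and does so with probability at most $T/K\le\epsilon$. Step 3 of the construction adds an agent only where there is none.

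(c) Put $a=a(j)$. Suppose first that $D(a)\le\alpha_j+r_0$. This number is less than $r_1$, so (a) gives a fixed agent with center within $O(b_j)$ of $p_j$, and (4) applies.

Otherwise a lies in a piece and $\alpha_j<D(a)$. No anchor is closer to $p_j$ than a, and $\alpha_j\le r_1$, so $D(p_j)\ge\alpha_j$. Together with the Lipschitz property, this gives

$$D(a)/2\le\max\{\alpha_j,\,D(a)-\alpha_j\}\le D(p_j)\le2D(a).$$

Suppose that a were $(\tau+2)$-safe. Then $p_j$ would lie in the same band and would satisfy the first condition for τ-safety. It would also lie in the same cube, at distance more than $(2^{\tau+2}-1)D(a)\ge2^\tau D(p_j)$ from its boundary. This contradicts the hypothesis on $p_j$. So a is exposed and carries a fixed agent, and (4) applies.

(d) If $a\in A_P$, then $D_0(a)\ge\ell/2$, so $B(a,\ell/4)$ has weight less than K. In particular a is light. The ℓ/2-neighborhood of the cube is covered by a bounded number of cells of side ℓ/4, and each cell contains fewer than K members of $A_P$. The last assertion holds because $D\ge\ell$ on P and D is 1-Lipschitz. □

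### A.2 Approximation proofs

**Proof of Theorem 3:** Let $\mathcal N^*$ be an optimal eligible network, padded to exactly M agents. By (1), its centers have k-means cost O(OPT). So the computed k-means centers also have cost O(OPT).

In Setting II, moving a center to a nearest site at most doubles its distance from any site. In Setting I, clipping moves a center by O(1) times its distance from $\mathcal X$. For any j, that distance is at most the center's distance from $p_j$ plus the distance from $p_j$ to the nearest center of $\mathcal N^*$. In both cases $\Gamma=O(\mathrm{OPT})$. Conversely, the agents $\theta_0(a)$ show that $\mathrm{OPT}=O(\Gamma)$.

It is therefore enough to modify $\mathcal N^*$ at a total cost of $O(\epsilon\Gamma)$. This is done in four steps.

*Step 1: making room for U.* Map each agent of $\mathcal N^*$ to an anchor nearest its center. Call an anchor *single* if exactly one agent is mapped to it, and call that agent its *partner*. Let u be the number of anchors that are not single. There are M anchors and M agents, so exactly u agents are not partners. Divide these into *blocks* of two or three agents mapped to a common anchor. There are at least u/3 blocks.

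Choose h with $u\le h\le2u$, or h = 1 if u = 0. At most $2u/K$ anchors are then heavy. Note that u is determined by $\mathcal N^*$ and A alone.

Define the *load* of $f\in\mathcal N^*$ as the sum of $e_j(f)^2+\alpha_j^2$ over the samples that it serves. The loads add up to $O(\Gamma)$. If f serves j and is mapped to a, then

$$|p_j-a|\le|p_j-c(f)|+|c(f)-a(j)|\le2|p_j-c(f)|+\alpha_j.$$

By (1) and (4), any standard agent at a can take over all the samples of f, at a cost of O(1) times the load of f.

Whenever a light single anchor carries a fixed agent, replace its partner by that agent. Let s be the number of fixed agents not inserted in this way. They sit at heavy anchors or at light anchors that are not single. Lemma 2(b) gives

$$\mathbb E\,s\le2\epsilon u+2Tu/K\le4\epsilon u.$$

By the same lemma, the expected load of the replaced partners is $O(\epsilon\Gamma)$. So is the expected sum of $b_j^2$ over the τ-exposed sites. By Markov's inequality, with probability at least 7/10 all three quantities are at most ten times these bounds. Assume this from now on.

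Then $s\le40\epsilon u\le u/3$. Replace each of the s blocks of least load by the one agent $\theta_0(a)$ at its anchor. These blocks have total load $O(\epsilon\Gamma)$. The replacement frees at least s places, which receive the remaining fixed agents. We obtain a network $\mathcal N_1=U\cup\mathcal F$ of at most M agents with

$$E(\mathcal N_1)\le\mathrm{OPT}+O(\epsilon\Gamma).$$

All agents of $\mathcal F$ are eligible, and at most u of them are not partners.

Let $f_j$ be a best agent of $\mathcal N_1$ for sample j, and put $w_j=e_j(f_j)+b_j$. Then

$$\sum_jw_j^2=O(\Gamma),\qquad r_0\le\epsilon^2w_j<r_1.$$

Call a reassignment of j *harmless* if its new root error is at most $e_j(f_j)+O(\epsilon w_j)$. Each sample will be reassigned at most once below. So the harmless reassignments cost $O(\epsilon\Gamma)$ in total.

*Step 2: the shared agents.* In Setting II, put $V=\emptyset$. In Setting I, give each $f=(\phi,\omega)\in\mathcal F$ a *type* t with $\|\phi-\psi_t\|\le\epsilon$. Call f *central* if $|\omega|\le7D(c(f))/\epsilon$. For each type that has a central agent, put into V one such agent with least $|\omega|$.

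We claim the following. If $f\in\mathcal F$ and a kit is within $\rho\le7D(c(f))$ of $c(f)$, then for every j some θ in the kit or in V satisfies

$$e_j(\theta)\le e_j(f)+O\big(\epsilon|p_j-c(f)|+\rho/\epsilon\big).\tag{7}$$

Lemma 1 gives this unless we are in Setting I and $|\omega|\le\rho/\epsilon$. In that case f is central. The member of V of the same type has slope within 2ε of φ, and both centers lie within $O(\rho/\epsilon)$ of the origin. So (7) follows from (3).

*Step 3: confining each sample to its piece.* A sample with $f_j\in U\cup V$ keeps its agent. For any other sample put $c=c(f_j)$, so that $|p_j-c|=O(w_j)$ by (1). Use the first of the following cases that applies.

1. $D(c)\le\epsilon^2w_j$. Lemma 2(a) and (7), with $\rho=7D(c)$, give a harmless reassignment to $U\cup V$.
2. $D(p_j)\le\epsilon^2w_j$. Lemma 2(a) and (4) give a fixed agent with root error $O(\epsilon^2w_j)$. This reassignment is harmless.
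3. The site $p_j$ is τ-exposed. Reassign j by Lemma 2(c). By the event assumed in step 1, these samples have total new error $O(\epsilon\Gamma)$.
4. The site $p_j$ is τ-safe. The sample keeps $f_j$.

In case 4, both $D(c)$ and $D(p_j)$ exceed $\epsilon^2w_j\ge r_0$. Hence

$$|p_j-c|=O(\epsilon^{-2})\min\{D(c),D(p_j)\}.$$

Since $2^\tau\ge\epsilon^{-3}$ and D is 1-Lipschitz, the two local scales differ by a factor of at most $2^\tau$, and $|p_j-c|\le2^\tau D(p_j)$. Safety implies that c and $p_j$ lie in the same piece.

Let $\mathcal F_P$ be the agents of $\mathcal F\setminus V$ with centers in P. Every sample now uses U, V or the set $\mathcal F_P$ of its own piece. Agents of $\mathcal F\setminus V$ that lie in no piece are discarded.

*Step 4: thinning the pieces.* Let P have scale ℓ. Call an agent of $\mathcal F_P$ *inner* if its center is within ℓ/2 of some anchor. By Lemma 2(d), the anchor of an inner partner lies in $A_P$. So at most K′ inner agents are partners.

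Put $Z=\lceil KK'/\epsilon\rceil$, and call P *crowded* if it has more than $K'+Z$ inner agents. A crowded piece contains more than Z agents that are not partners. So there are at most $u/Z$ crowded pieces.

Form a set $\mathcal G'_P$ in two parts.

- Cut the cube of P into cells of side $\epsilon^2\ell$. In each cell that contains a center of $\mathcal F_P$, place a whole kit at one such center.
- If P is not crowded, add its inner agents. If P is crowded, add $\theta_0(a)$ for each $a\in A_P$.

The size of $\mathcal G'_P$ is at most a bounded number $k_0$. If $|\mathcal F_P|\le k_0$, put $\mathcal G_P=\mathcal F_P$. Otherwise put $\mathcal G_P=\mathcal G'_P$. The number of agents does not increase, so (a) holds. Part (c) holds by construction.

For (b), consider a sample j that was still using an agent $f_j$ of a replaced set $\mathcal F_P$, and put $c=c(f_j)$.

If $|p_j-c|+\alpha_j>\ell/2$, then $\ell=O(w_j)$. Apply (7) to the kit in the cell of c, with $\rho=\epsilon^2\ell\le D(c)$. The reassignment is harmless.

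Otherwise $|c-a(j)|\le\ell/2$, so $f_j$ is inner and $a(j)\in A_P$. If P is not crowded, the sample keeps $f_j$. If P is crowded, it uses $\theta_0(a(j))$, with error $O(\alpha_j^2)$. The anchors of $A_P$ are light, so the total error of all samples of this last kind is

$$O\Big(\frac uZ\cdot K'\cdot\frac{K\Gamma}{h}\Big)=O(\epsilon\Gamma).$$

This proves (b). □

**Proof of Lemma 4:** Let $\theta=(\phi,\omega)$ belong to V or to some $\mathcal G_P$. Let c be its center, and put

$$r=\operatorname{dist}(c,A)+\sqrt{\Gamma/N}.$$

For every j, we have $r\le|p_j-c|+b_j$. We first find a listed point $c'=(\omega',v')$ with $|c'-c|=O(\epsilon r)$.

Suppose that $c\in P\cup A_P$, where P has scale ℓ. If $\operatorname{dist}(c,A)\ge\ell/2$, use the grid of mesh εℓ. Otherwise an anchor nearest to c lies in $A_P$, and $r\le2\sqrt\Gamma$. Use the grid around that anchor whose radius lies in $[r,2r]$.

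Suppose that $\theta\in V$. Then $|c|=O(D(c)/\epsilon)$. If $D(c)\le r_0$, then $|c|=O(\epsilon\sqrt{\Gamma/N})$, and we take $c'=0$. Otherwise c lies in a piece of some scale ℓ, and $|c|\le2^W\ell/\epsilon^2$. The list of that piece is part of $\mathcal C_0$, and the preceding paragraph applies.

Now take a net slope ψ within ε of φ. If $|\omega'|\le r$, the candidate $(\psi,\omega')$ has its center within $O(\epsilon r)$ of c. If $|\omega'|>r$, then $|\phi^T\omega'-v'|=O(\epsilon r)=O(\epsilon\|\omega'\|)$. In that case the projected candidate has center $c'$ and slope within O(ε) of φ.

In either case, (1) and (3) show that the candidate θ′ satisfies

$$e_j(\theta')\le e_j(\theta)+O\big(\epsilon(e_j(\theta)+b_j)\big)\qquad\text{for all }j.$$

Squaring and summing over the samples shows that the replacements add $O(\epsilon\Gamma)$ to the error. □

### A.3 Computational property proofs

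**Proof of Theorem 5:** In this proof, "polylogarithmic" means at most a bounded multiple of a bounded power of $\log N$.

*The decomposition.* Balls in the maximum norm are boxes. A range tree on the anchors therefore gives, in polylogarithmic time, the weight of a ball, a bounded number of anchors in it, and whether it contains a marked anchor. It also supports marking.

Each of $\alpha_j$ and $D_0(x)$, when finite, is the absolute difference between a coordinate of the query point and the same coordinate of an anchor. Both can therefore be found by binary searches in the d sorted coordinate lists. The number of bands is polylogarithmic, and in each band an anchor belongs to at most $2^d$ sets $A_P$. So for each h, the groups, the set U and the occupied pieces with their sets $A_P$ cost N times a polylogarithmic factor.

*Setting I.* Divide U into a bounded number of classes, each with slopes within ε of a net slope ψ. By (2), the agents of such a class satisfy

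$$e_j(\theta)=(1\pm O(\epsilon))\,\|H_\psi(p_j-c(\theta))\|.$$

In fixed dimension and for fixed ε, a $(1+\epsilon)$-approximate Euclidean nearest neighbor among N points can be found in logarithmic time, after $O(N\log N)$ preprocessing [1]. One query per class, together with a scan of V, gives a value $\kappa_j$ within a factor $1+O(\epsilon)$ of the best root error in $U\cup V$.

The lists $\mathcal C_P$ and $\mathcal C_0$ have polylogarithmic length, and $k_0$ and T are bounded. So there are polylogarithmically many choices of V and polylogarithmically many choices in each instance of (6). Evaluating one choice takes time linear in the number of sites in the piece. Each site lies in at most one piece. The total is again N times a polylogarithmic factor.

*Setting II.* Compute each $\kappa_j$ exactly. The best assignment in (6) is determined by the signs of the quadratic polynomials

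$$e_j(\theta_m)^2-e_j(\theta_{m'})^2\qquad\text{and}\qquad e_j(\theta_m)^2-\kappa_j^2$$

in 2Rk variables, the latter for finite $\kappa_j$. For a fixed degree and a fixed number of variables, the realizable sign patterns of a family of polynomials can be listed in time polynomial in the size of the family [4, Chapter 13]. Fitting each resulting assignment by least squares and keeping the best solves (6) exactly, in polynomial time.

*Merging.* There are at most N tables. The added constants total at most εΓ, and the rounding along the tree loses a factor $1+O(\epsilon)$. A solution of error $O(\Gamma)$ is never discarded, because its rounded partial sums stay below $\Gamma/\epsilon$. All stored errors lie in $[\epsilon\Gamma/N,\Gamma/\epsilon]$, so every table has polylogarithmic size. Each merge therefore has polylogarithmic cost.

By Theorem 3 and Lemma 4, one run returns a network of at most M agents with error at most $(1+O(\epsilon))\mathrm{OPT}$, with probability bounded below by a positive constant. Divide ε by a constant depending on R and S, and keep the best of $O(\log N)$ independent runs. □

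**Proof of Theorem 6:** Consider a transfer of j from a to b. Let $n_a$ and $n_b$ be the numbers of samples that these agents own before the transfer. Changing the owner of j does not increase the error.

The gradients of the squared errors of a's samples sum to zero at $\theta_a$, and the gradient for j is nonzero. So $n_a\ge2$, and refitting a without j strictly lowers the error. Moving the two locations to their new means already gains

$$\frac{\|z_j-\omega_a\|^2}{n_a-1}+\frac{\|z_j-\omega_b\|^2}{n_b+1}.$$

Call the transfer *long* if one of these two distances is at least δ/3, and *short* otherwise. A long transfer gains at least $\delta^2/(9N)$. So there are at most $9NE_0/\delta^2$ long transfers.

After a short transfer of j, both locations are at distance less than 2δ/3 from $z_j$. If the next transfer involving either agent is short, its input is at distance less than δ from $z_j$, so it is again a transfer of j. Thus, in a run of consecutive short transfers, each agent deals with only one sample.

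During the run, the total error of the agents that deal with j depends only on which of them owns j. That total falls strictly at each transfer of j, so j never returns to an earlier owner. A run therefore has at most M − 1 transfers, and the stated count follows. Each transfer needs two least-squares fits, an update of two columns of the table of errors, and one scan of that table.

It remains to check local optimality at termination. Each $e_j^2$ is convex. So a sample whose gradient vanishes at its owner already has the least error that any agent could give it. Every other sample strictly prefers its owner, and continues to do so under small changes of the parameters.

Near the final parameters, the total error of these other samples is thus a convex quadratic. Its gradient vanishes, because the agents are fitted and the omitted samples contribute zero gradient. Hence E has a local minimum at the final parameters. For every Q, the objective of Problem 1 is at least E/N, and equality holds at the final assignment and parameters. So these form a local minimum of Problem 1. □

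## References

[1] Arya, S., Mount, D.M., Netanyahu, N.S., Silverman, R., and Wu, A.Y. (1998). An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *Journal of the ACM*, **45**, 891–923.

[2] Awasthi, P., Charikar, M., Krishnaswamy, R., and Sinop, A.K. (2015). The hardness of approximation of Euclidean k-means. *Symposium on Computational Geometry*.

[3] Bai, T., Fomin, F., and Xu, X. (2026). Exact Euclidean k-means: faster in the plane, hard beyond it. arXiv:2612.26377.

[4] Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

[5] Cohen-Addad, V., Feldmann, A.E., and Saulpic, D. (2021). Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, **68**.

[6] Cohen-Addad, V., Karthik C. S., Saulpic, D., and Schwiegelshohn, C. (2026). Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846.

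[7] Cohen-Addad, V., Klein, P.N., and Mathieu, C. (2019). Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *SIAM Journal on Computing*, **48**, 644–667.

[8] Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, **2**, 225–247.

[9] Friggstad, Z., Rezapour, M., and Salavatipour, M.R. (2019). Local search yields a PTAS for k-means in doubling metrics. *SIAM Journal on Computing*, **48**, 452–480.

[10] Har-Peled, S., and Mazumdar, S. (2004). On coresets for k-means and k-median clustering. *ACM Symposium on Theory of Computing*, 291–300.

[11] Har-Peled, S., and Sadri, B. (2005). How fast is the k-means method? *Algorithmica*, **41**, 185–202.

[12] Jacobs, R.A., Jordan, M.I., Nowlan, S.J., and Hinton, G.E. (1991). Adaptive mixtures of local experts. *Neural Computation*, **3**, 79–87.

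[13] Lauer, F. (2016). On the complexity of switching linear regression. *Automatica*, **74**, 80–83.

[14] Li, M., Metel, M.R., and Takeda, A. (2025). Modified K-means algorithm with local optimality guarantees. *International Conference on Machine Learning*. arXiv:2506.06990.

[15] Mahajan, M., Nimbhorkar, P., and Varadarajan, K. (2012). The planar k-means problem is NP-hard. *Theoretical Computer Science*, **442**, 13–21.

[16] Megiddo, N., and Tamir, A. (1982). On the complexity of locating linear facilities in the plane. *Operations Research Letters*, **1**, 194–197.

[17] Szymanski, P.T., Lemmon, M., and Bett, C.J. (1996). Hybrid interior point training of modular neural networks. Technical Report ISIS-96-007, University of Notre Dame.

[18] Varadarajan, K., and Xiao, X. (2012). A near-linear algorithm for projective clustering integer points. *ACM–SIAM Symposium on Discrete Algorithms*.
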